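\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf The Price of a Changing Network:\\ Minimax and Bayesian Smoothing of Curves\\ over an Evolving Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic curve is observed in white noise at each of the $n$ nodes of a known network whose edges change during the observation. We determine what these changes cost. At every time, the signals have Laplacian smoothness $\beta$, and their time derivatives of order $\gamma>1/2$ have Laplacian smoothness $\alpha\le\beta$. For snapshots of spectral dimension $r$ and noise variance between $n^{-2\beta/r}$ and $n/2$, we find the order of the worst minimax risk over evolutions with $K$ snapshots, for every $K$ and every $\alpha\ne r/2$. Evolution is free when $\alpha<r/2$. When $\alpha>r/2$, unrestricted evolution has exactly the effect of lowering $\alpha$ to $r/2$. For the mixed smoothness ball of Roy and Ghosal with $\beta>r/2$ and unit noise, the worst risk is of order $n^{-4\beta\gamma/(4\beta\gamma+2\beta+2r\gamma-r)}$, polynomially larger than on a fixed graph. If only the edge weights fluctuate, by a small relative amount and with H\"older exponent $\kappa\in[0,1]$, at most logarithms are lost up to $\alpha=1+r/2+r\kappa$. Beyond that point we give a rate that is sharp on lattices up to logarithms. For $\alpha=0$ and $\gamma=1$, a fixed graph is asymptotically least favourable among evolutions with the same snapshot spectrum, including the constant, whenever its own risk tends to zero. Finally, for every evolving graph with polynomially bounded weights, a prior that does not depend on the smoothness attains the minimax risk of that particular graph up to a constant factor.
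\end{abstract}

\section{Introduction}

Mobile sensors, wearable devices and communication networks produce a curve at every node of a graph. In such applications the graph seldom stays fixed while the curves are recorded: contacts begin and end, and the strengths of links drift. It is still reasonable to expect that nodes which are close at a given time have similar signals, and similar trends, at that time. The question is how much of the benefit of smoothing over the graph survives.

The existing minimax theory concerns a fixed graph. \citet{KZ17,KZ18} defined Sobolev balls through the graph Laplacian, and obtained minimax rates and adaptive priors for scalar observations. \citet{Ty25} treated vector signals under partial measurements. \citet{RG21} introduced functional observations and a mixed smoothness ball, and they closed by proposing time-varying networks as an extension. Methods for dynamic graphs have been developed in signal processing; see \citet{RIG17} and \citet{BCEO26}. Two kinds of Laplacian penalty are common in that literature, one on the signals and one on their temporal differences \citep{Qiu17,Gir22}. The error bounds of \citet{AKT22} and \citet{LLR26} address different problems, in which the changing graph carries the measurements or is itself the target. We know of no minimax theory for signals that are smooth over an evolving graph.

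In this paper, we develop such a theory for periodic curves in white noise over a known evolving graph. The smoothness class combines both penalties. The signals have graphical smoothness $\beta$, and their derivatives of order $\gamma>1/2$ have graphical smoothness $\alpha\le\beta$. The ball of \citet{RG21} is the case $\alpha=\beta$ on a fixed graph. We show that evolution never damages the information carried by $\beta$, but can destroy that carried by $\alpha$ above a threshold. For snapshots of dimension $r$, in the range of noise levels specified in \eqref{range}, the threshold is $r/2$ under arbitrary rewiring. Theorem~\ref{rewiring} gives the order of the worst risk for every number of snapshots when $\alpha\neq r/2$. Under small H\"older fluctuations of the weights, Theorem~\ref{reweighting} gives the order up to logarithms, with a matching lower bound on lattices. In particular, for suitable smoothness indices, Lipschitz fluctuations of one percent in the weights of a lattice already change the exponent of the minimax rate.

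Two further results need no condition on the dimension. For $\alpha=0$ and $\gamma=1$, evolution does not even increase the asymptotic minimax constant, provided that consistent estimation is possible (Theorem~\ref{constant}). Also, a single prior adapts to all three smoothness indices on any evolving graph with polynomially bounded weights, with no logarithmic factor (Theorem~\ref{adaptation}).

The main obstacle is that Laplacians at different times do not commute, so there is no product eigenbasis. Our upper bounds use a Hilbert--Schmidt splitting in the spirit of \citet{Cw77} and piecewise polynomial approximation as in \citet{BS67}. The lattice construction adapts the correctors of homogenization theory \citep{BLP78}. Theorem~\ref{constant} combines the theorem of \citet{Pi80} with an inequality of \citet{LW00}. The form of the prior is due to \citet{GVZ20}.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants that do not depend on $n$, the noise level, the number of snapshots or the graph within the stated class. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

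Section~\ref{sec:model} describes the model and the prior. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates the rates in two examples, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Model, prior and preliminaries}\label{sec:model}

Let $\TT=\RR/\ZZ$. An \emph{evolving graph} $G$ is a bounded measurable map $t\mapsto L_t$ on $\TT$, where $L_t$ is the Laplacian of an undirected graph on $n$ nodes with nonnegative weights. This graph is the \emph{snapshot} at time $t$. Fix $r\ge1$ and put $V_t=I+n^{2/r}L_t$, with eigenvalues $1=v_1(t)\le\dots\le v_n(t)$. A snapshot has \emph{dimension} $r$ if
\begin{equation}\label{dim}
c_1i^{2/r}\le v_i(t)\le c_2i^{2/r},\qquad i=1,\dots,n,
\end{equation}
for fixed constants $c_1,c_2>0$. This is the geometry condition of \citet{KZ17}, imposed on the whole spectrum.

We know $G$ and $\sigma$, and observe
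\[
dY_i(t)=f_i(t)\,dt+\sigma\,dB_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,
\]
where the $B_i$ are independent Brownian motions. The loss is measured by $\|f\|_n^2=n^{-1}\int_0^1|f(t)|^2dt$. The coefficients of $f$ in any $\|\cdot\|_n$-orthonormal basis are observed with independent Gaussian errors of variance $1/N$, where $N=n/\sigma^2$.

Let $D^\gamma$ multiply the $k$th Fourier coefficient by $(2\pi\mathrm{i}k)^\gamma$. For integer $\gamma$ this is the ordinary derivative. Define $D^{-\gamma}$ in the same way for $k\ne0$, and let it annihilate constants. Throughout, $\beta>0$, $0\le\alpha\le\beta$, $\gamma>1/2$ and $Q>0$ are fixed. With $V$ acting by $(Vf)(t)=V_tf(t)$, set
\[
\cE(f)=\|V^{\beta/2}f\|_n^2+\|V^{\alpha/2}D^\gamma f\|_n^2,\qquad \cH=\{f:\cE(f)\le Q^2\}.
\]
The minimax risk is $R(G)=\inf_{\hat f}\sup_{f\in\cH}\E_f\|\hat f-f\|_n^2$. Let $1=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\cE$ relative to $\|\cdot\|_n^2$, and let $\cN(z)=\#\{k:\mu_k\le z\}$. The following lemma is standard; compare \citet{DLM90}.

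\begin{lemma}\label{ellipsoid}
There is a universal $c>0$ such that, for all $z>0$,
\[
c\min\{\cN(z)/N,\;Q^2/z\}\le R(G)\le\cN(z)/N+Q^2/z.
\]
Moreover, some integer $0\le k\le NQ^2$ satisfies $k/N+Q^2/\mu_{k+1}\le R(G)/c$.
\end{lemma}

For the rate results we assume that $n$ is large and
\begin{equation}\label{range}
2\le N\le n^{1+2\beta/r}.
\end{equation}
This includes the case $\sigma=1$. On a fixed graph of dimension $r$, the eigenvalues of $\cE$ are $v_i^\beta+v_i^\alpha|2\pi k|^{2\gamma}$. Counting them gives $R(G)\asymp\rho_N(\alpha)$, where
\begin{equation}\label{static}
\rho_N(\alpha)=
\begin{cases}
N^{-2\beta\gamma/\{2\beta\gamma+\beta+(r\gamma-\alpha)_+\}},&\alpha\ne r\gamma,\\
(\log N/N)^{2\gamma/(2\gamma+1)},&\alpha=r\gamma.
\end{cases}
\end{equation}
Rates of this type are classical for tensor product classes \citep{Lin00}, and serve here as the benchmark.

For $\alpha=\beta$ and $\sigma=1$, the ball $\cH$ on a fixed graph is equivalent to that of \citet{RG21} with the trigonometric basis. Their Theorem~1 states the squared rate $\rho_n(0)$ for this ball. That is a valid upper bound, but the correct order is $\rho_n(\beta)$. Their proof bounds the size of a hyperbolic cross by that of the enclosing rectangle and then uses the bound in both directions. Their exponent is the correct one for $\alpha=0$.

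We now define the prior. For an integer $l\ge1$, let $Z_l$ be the set of admissible triples $\zeta=(\alpha,\beta,\gamma)$ in $2^{-l}\ZZ^3\cap[0,l]^3$. Let $F_{\zeta,k}$ be the span of the first $k$ eigenfunctions of the form $\cE$ with indices $\zeta$. Let $\mathrm{Leb}_{\zeta,k}$ be Lebesgue measure on this space for the norm $\sqrt N\|\cdot\|_n$, and a unit mass at zero if $k=0$. The prior is the normalization of the finite measure
\begin{equation}\label{prior}
\Pi(df)\ \propto\ \sum_{l\ge1}\ \sum_{\zeta\in Z_l}\ \sum_{0\le k\le N^2}2^{-28l}e^{-4k}\,e^{-\sqrt N\|f\|_n}\,\mathrm{Leb}_{\zeta,k}(df).
\end{equation}
It depends only on $N$ and the matrices $V_t$. In general it is not separable.

\section{Main results}\label{sec:main}

Let $\mathcal G_K$ consist of the evolving graphs that satisfy \eqref{dim} at all times and are constant on each interval of some partition of $[0,1)$ into at most $K$ intervals. The class $\mathcal G_\infty$ requires only \eqref{dim}. We take $c_1$ small enough and $c_2$ large enough, depending only on $r$. This is needed for the lower bounds only.

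\begin{theorem}[Rewiring]\label{rewiring}
Assume \eqref{range}. The following hold uniformly in $1\le K\le\infty$.
\begin{enumerate}
\item[(i)] If $\alpha<r/2$, then $\sup_{G\in\mathcal G_K}R(G)\asymp\rho_N(\alpha)$.
\item[(ii)] If $\alpha>r/2$, then
\[
\sup_{G\in\mathcal G_K}R(G)\asymp\rho_N(\alpha)+\min\big\{(K^\theta/N)^\nu,\ \rho_N(r/2)\big\},
\]
where
\[
\theta=\frac{2\alpha-r}{2\alpha-r+2r\gamma},\qquad
\nu=\frac{2\beta\gamma}{2\beta\gamma+r\gamma+(1-\theta)(\beta-\alpha)}.
\]
\end{enumerate}
If $\alpha=r/2$, statement (i) holds up to a factor $\log N$. If $r\ge2$ and $\sigma=1$, the conclusions remain true when all snapshots are required to be connected, unweighted and of bounded degree.
\end{theorem}

Thus, for $\alpha\ne r/2$, the worst risk under unrestricted evolution is of order $\rho_N(\min\{\alpha,r/2\})$. For the mixed smoothness ball, where $\alpha=\beta$, and for $\beta>r/2$, the theorem reads
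\[
\sup_{G\in\mathcal G_K}R(G)\asymp\rho_N(\beta)+\min\Big\{(K^\theta/N)^{2\beta/(2\beta+r)},\ N^{-4\beta\gamma/(4\beta\gamma+2\beta+2r\gamma-r)}\Big\}.
\]
The reason for the threshold is that a signal accumulates its derivative over many snapshots. What matters is therefore a time average of $V_t^{-\alpha}$. Averaging preserves the trace, which is bounded when $\alpha>r/2$, but it need not preserve any faster decay of the eigenvalues. The $i$th eigenvalue of the average can be of order $1/i$, and this is the decay that corresponds to $\alpha=r/2$.

One might expect the loss to require drastic changes in the graph. The next result shows that mild changes raise the threshold but do not remove it. Fix $0<\eta<1$, $0\le\kappa\le1$ and a graph $G_0$ of dimension $r$. Let $\mathcal W$ consist of the evolving graphs in which each edge $e$ of $G_0$ has its weight multiplied by $a_e(t)$, where
\[
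|a_e(t)-1|\le\eta,\qquad|a_e(t)-a_e(t')|\le\eta|t-t'|^\kappa .
\]

\begin{theorem}[Reweighting]\label{reweighting}
Assume \eqref{range}. Put $\rho^*=\rho_N(\alpha)$ if $\alpha\le1+r/2+r\kappa$, and otherwise put
\[
\rho^*=\rho_N(\alpha)+N^{-2\beta(\gamma+\kappa)/\{2\beta(\gamma+\kappa)+\beta+r\gamma-1-r/2\}}.
\]
Then $\sup_{G\in\mathcal W}R(G)\lesssim(\log N)^5\rho^*$. If $r$ is an integer and $G_0$ is the nearest neighbour lattice on $(\ZZ/q\ZZ)^r$, with $n=q^r$, then $\sup_{G\in\mathcal W}R(G)\gtrsim\rho^*$.
\end{theorem}

For $\kappa=0$, the exponent of $\rho^*$ is that of $\rho_N(\min\{\alpha,1+r/2\})$. The exponent does not depend on $\eta$, however small this is.

At the other end of the scale, with $\alpha=0$ and first order smoothness in time, evolution does not even affect the worst-case constant.

\begin{theorem}[A fixed graph is least favourable]\label{constant}
Let $\alpha=0$ and $\gamma=1$. Consider any sequence of sizes $n$, noise levels $\sigma$ and fixed graphs $G_0$ along which $R(G_0)\to0$. Let $v_1\le\dots\le v_n$ be the eigenvalues of the matrix $V$ of $G_0$. Then
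\[
\sup\{R(G):v_i(t)\ge v_i\text{ for all }i,t\}=(1+o(1))\,R(G_0).
\]
\end{theorem}

Here $\cE$ is the form of a Schr\"odinger operator with matrix potential $V_t^\beta$. Pinsker's bound turns out to be a positive mixture of second moments of its eigenvalues, for which the Lieb--Thirring inequality holds with the semiclassical constant.

A particular evolution can be easier than the worst one, so a Bayesian procedure should be compared with $R(G)$ itself.

\begin{theorem}[Adaptation on every evolving graph]\label{adaptation}
Let $G$ be any evolving graph and let $\Lambda=\sup_t\|V_t\|$. For all admissible $(\alpha,\beta,\gamma)$, all $Q>0$ and $N\ge\max\{2,Q^2\}$, the posterior under \eqref{prior} satisfies
\[
\sup_{f^*\in\cH}\E_{f^*}\int\|f-f^*\|_n^2\,\Pi(df\mid Y)\le C_0R(G)+C\,\frac{\log(N\Lambda)}N,
\]
where $C_0$ is universal and $C$ depends only on $\beta$ and $\gamma$.
\end{theorem}

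Signals that are equal at all nodes show that $R(G)\gtrsim N^{-2\gamma/(2\gamma+1)}$. Hence the last term is negligible whenever $\Lambda$ is at most polynomial in $N$. In that case the posterior contracts at the rate $R(G)^{1/2}$, and the posterior mean is minimax up to a constant. On a fixed graph, in the present white noise model, this also removes the logarithmic factor from the adaptation theorem of \citet{RG21}.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates the exponents in the theorems for the mixed smoothness ball with $r=2$. This is close to the dimension that \citet{RG21} estimated for their network of weather stations. When $\beta=\gamma=2$, the worst risk with $K$ snapshots is of order $(K^{1/5}/N)^{2/3}$ until $K$ reaches $N^{5/13}$. Further changes then cost nothing more.

\begin{table}[ht]
\centering
\caption{The exponent $e$ in the worst minimax risk $N^{-e}$, for $r=2$ and $\alpha=\beta$. The two middle columns refer to a lattice and ignore logarithms.}\label{tab}
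\medskip
\begin{tabular}{ccccc}
\hline
$(\beta,\gamma)$&Fixed graph&Weights, $\kappa=1$&Weights, $\kappa=0$&Rewiring\\
\hline
$(2,2)$&$2/3$&$2/3$&$2/3$&$8/13$\\
$(6,4)$&$6/7$&$5/6$&$4/5$&$48/61$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The two usual graph penalties behave differently on a changing network. Similarity of the signals at neighbouring nodes is worth at least as much, in order, as on a fixed graph. Similarity of their derivatives, which is what makes mixed smoothness advantageous, can be relied on only up to a threshold that depends on how the network changes.

Several restrictions remain. The graph is known, and the curves are periodic and observed continuously. The class constrains the signals and their $\gamma$th derivatives, and constraints on intermediate derivatives would define a different problem. The unweighted lower bound is proved for $r\ge2$ and $\sigma=1$. The least favourable signals for Theorem~\ref{rewiring} may be concentrated on few nodes, whereas those for Theorem~\ref{reweighting} are spread over the lattice. We have not studied exact constants beyond $\alpha=0$ and $\gamma=1$, efficient computation of the posterior, or the coverage of credible sets.

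\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{ellipsoid}]
Projection on the first $\cN(z)$ eigenfunctions gives the upper bound. In the first $k$ coordinates, $\cH$ contains the cube of half-side $\min\{N^{-1/2},Q(k\mu_k)^{-1/2}\}$. Testing two points in each coordinate gives $R(G)\ge c'\min\{k/N,Q^2/\mu_k\}$, and we take $k=\cN(z)$. For the last assertion, let $k$ be the largest integer with $k/N\le Q^2/\mu_k$, or zero if there is none. Apply the same bound at $k$ and at $k+1$.
\end{proof}

Put $s=\beta/r$ and $u=\alpha/r$. For $x\ge1$, define
\[
z=x^{2s},\qquad J_0=x^{(s-u)/\gamma},\qquad S(x)=x^{s/\gamma}\Big(1+\int_1^xy^{-u/\gamma}dy\Big).
\]
Then $S(x)\asymp\sum_{i\le x}(x^s/i^u)^{1/\gamma}$ and $S(x)\ge\max\{x^{s/\gamma},xJ_0\}\ge x$.

We use Lemma~\ref{ellipsoid} as follows. Let $\Phi\ge S$ be continuous and increasing with $\Phi(1)=1$, and let $x$ solve $x^{2s}\Phi(x)=N$. By \eqref{range}, $1\le x\le N^{1/(2s+1)}\le n$. Then
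\begin{equation}\label{balance}
\cN(z)\lesssim\Phi(x)\ \Rightarrow\ R(G)\lesssim x^{-2s},\qquad
\cN(Cz)\gtrsim\Phi(x)\ \Rightarrow\ R(G)\gtrsim x^{-2s}.
\end{equation}
For $\Phi=S$ we have $x^{-2s}\asymp\rho_N(\alpha)$. On a fixed graph of dimension $r$, the eigenvalues with $i\le x$ and $|k|\le(x^s/i^u)^{1/\gamma}$ are $O(z)$. Therefore
\begin{equation}\label{staticlower}
\cN(Cz)\gtrsim S(x)\quad\text{on a fixed graph.}
\end{equation}

The function $\cN$ does not depend on the normalization of the norm, so we write $\|\cdot\|$ for the $L_2$ norm in either normalization. Let $F$ be the span of the eigenfunctions with $\mu_k\le z$. For $f\in F$, put $h=V^{\alpha/2}D^\gamma f$, so that $\|h\|\le x^s\|f\|$. Let $P_J$ be the projection on the time frequencies $|k|>J$. For a matrix-valued Fourier multiplier $M(k)$ and a multiplication operator $B_t$, Parseval's identity gives
\begin{equation}\label{hs}
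\|MB\|_{\HS}^2=\sum_k\int_0^1\|M(k)B_t\|_{\HS}^2\,dt.
\end{equation}

\begin{lemma}\label{count}
Assume \eqref{dim} and let $J\ge1$. Suppose that $F_0\subset F$ has codimension at most $d_0$, and that an operator $T$ satisfies $\|P_Jf-Th\|\le\|f\|/4$ for all $f\in F_0$. Then $\cN(z)\lesssim d_0+xJ+z\|T\|_{\HS}^2$.
\end{lemma}

\begin{proof}
Let $\Gamma_t$ project on the eigenvectors of $V_t$ with $v_i(t)^\beta\le16z$. Its rank is $O(x)$, and $\|f-\Gamma f\|\le\|f\|/4$ on $F$. For $f\in F_0$, it follows that
\[
\|f\|\le\|(I-P_J)\Gamma f\|+\|Th\|+\|f\|/2 .
\]
Hence $\|f\|^2\le8\|(I-P_J)\Gamma f\|^2+8\|Th\|^2$. Sum over an orthonormal basis of $F_0$. The first terms add up to $O(xJ)$ by \eqref{hs}. The second add up to at most $8z\|T\|_{\HS}^2$, because $f\mapsto h$ has norm at most $\sqrt z$.
\end{proof}

We say that a function has \emph{vanishing moments} on an interval if it is orthogonal there to all polynomials of degree less than $\lceil\gamma\rceil$.

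\begin{lemma}\label{moments}
Partition $[0,1)$ into intervals $I$, and let $(e_i(t))_i$ be an orthonormal family in $\RR^n$ that is constant on each $I$. Let $g=\sum_ig_ie_i$. Suppose that, for each $i$, the partition has a refinement into cells of length at most $1/j_i$ on which $g_i$ has vanishing moments. Then $\|D^{-\gamma}g\|^2\lesssim\sum_ij_i^{-2\gamma}\|g_i\|^2$.
\end{lemma}

\begin{proof}
Let $|\cdot|_{\gamma,I}$ denote the Sobolev--Slobodeckij seminorm of order $\gamma$. Its square is superadditive over disjoint intervals. On an interval $I'$, a function $\phi$ is within $L_2$ distance $C|I'|^\gamma|\phi|_{\gamma,I'}$ of a polynomial of degree less than $\lceil\gamma\rceil$ \citep{BS67,DS80}. For periodic vector-valued $\phi$, subtracting these polynomials on each cell gives
\[
|\langle g,\phi\rangle|\lesssim\sum_ij_i^{-\gamma}\|g_i\|\Big(\sum_I|e_i^\top\phi|_{\gamma,I}^2\Big)^{1/2}.
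\]
By orthonormality, $\sum_i\sum_I|e_i^\top\phi|_{\gamma,I}^2\le\sum_I|\phi|_{\gamma,I}^2\lesssim\|D^\gamma\phi\|^2$. The Cauchy--Schwarz inequality and duality complete the proof.
\end{proof}

For the lower bounds, divide $[0,1)$ into $mJ$ \emph{slots} of length $\tau=1/(mJ)$, labelled $1,\dots,m$ cyclically. Let $\varsigma\in[0,1]$ denote the relative position within a slot.

\begin{lemma}\label{pulses}
Let $b(\varsigma)$ be either $1$ or $\sin\pi\varsigma$. Suppose that $g=c_jb(\varsigma)$ on the $j$th slot with a given label, $j=1,\dots,J$, that $g=0$ elsewhere, and that $\sum_jc_j=0$. Then $g$ has mean zero and $\|D^{-\gamma}g\|^2\gtrsim m^{-1}J^{-2\gamma}\,\tau\sum_jc_j^2$.
\end{lemma}

\begin{proof}
We have
\[
|\hat g(k)|=\tau\Big|\int_0^1b(\varsigma)e^{-2\pi\mathrm{i}k\tau\varsigma}d\varsigma\Big|\,\Big|\sum_jc_je^{-2\pi\mathrm{i}kj/J}\Big| .
\]
For $|k|\le J/2$, the integral has modulus at least $\int_0^1b(\varsigma)\sin\pi\varsigma\,d\varsigma>0$. The integers $0<|k|\le J/2$ cover all nonzero residues modulo $J$. The discrete Parseval identity therefore gives $\sum_{0<|k|\le J/2}|\hat g(k)|^2\gtrsim\tau^2J\sum_jc_j^2$, and $\tau J=1/m$.
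\end{proof}

\begin{proof}[Proof of Theorem~\ref{rewiring}]
\emph{Upper bound.} Let $A$ be a large constant, let $J\ge AJ_0$, and let $0\le y\le x$ be an integer, with $y=0$ if $K=\infty$. Choose measurable eigenvectors $e_i(t)$ of $V_t$, constant on the $K$ intervals when $K<\infty$. For $f\in F$, write $D^\gamma f=\sum_ig_ie_i$, so that $\sum_ii^{2u}\|g_i\|^2\lesssim z\|f\|^2$. We split $P_Jf=P_JD^{-\gamma}\sum_ig_ie_i$ into three ranges of $i$.

The range $i>x$ contributes a norm $\lesssim J^{-\gamma}x^{s-u}\|f\|\le A^{-\gamma}\|f\|$.

For $i\le y$, put $j_i=A(x^s/i^u)^{1/\gamma}$. Refine the $K$ intervals into at most $K+j_i$ cells of length at most $1/j_i$, and require $g_i$ to have vanishing moments on them. These requirements define a subspace $F_0$ of codimension $\lesssim Ky+S(x)$. On $F_0$, Lemma~\ref{moments} bounds the contribution of this range by a multiple of $A^{-\gamma}\|f\|$.

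The range $y<i\le x$ contributes $Th$, where $T=P_JD^{-\gamma}\sum_{y<i\le x}v_i^{-\alpha/2}e_ie_i^\top$. Fix $A$ large enough for Lemma~\ref{count} to apply. By \eqref{hs} and $\gamma>1/2$,
\begin{equation}\label{master}
\cN(z)\lesssim S(x)+Ky+xJ+x^{2s}J^{1-2\gamma}\sum_{y<i\le x}i^{-2u},
\end{equation}
where $Ky$ is read as zero when $y=0$.

If $u<1/2$, take $y=0$ and $J=AJ_0$. The last term is then $O(xJ_0)$, so $\cN(z)\lesssim S(x)$. This proves the upper bound in (i) and in \eqref{static} for such $u$. For $u=1/2$ the same choice loses at most a factor $\log(ex)$. For a fixed graph and any $u$, the choice $y=\lfloor x\rfloor$ gives $\cN(z)\lesssim S(x)$, which with \eqref{staticlower} confirms \eqref{static}.

Now let $u>1/2$, and put $J(m)=J_0m^{(u-1/2)/\gamma}$. Let $m_K\in(0,\infty]$ solve $mJ(m)=K$, so that $J(m_K)=J_0^{1-\theta}K^\theta$. Set $m=\max\{1,\min\{m_K,x\}\}$ and $J=AJ(m)$. Take $y=\lfloor x/m\rfloor$ if $m_K<x$, and $y=0$ otherwise. In both cases $Ky\le xJ(m)$ and $\sum_{i>y}i^{-2u}\lesssim(x/m)^{1-2u}$. By the definition of $J(m)$,
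\begin{equation}\label{Jm}
(x/m)^{2u}\,m\,J(m)^{2\gamma}=x^{2s}.
\end{equation}
So the last term of \eqref{master} is $O(xJ(m))$, and $\cN(z)\lesssim\Phi(x)$ with
\[
\Phi(x)=\max\{S(x),xJ(m)\}=\max\Big\{S(x),\ \min\big\{xJ_0^{1-\theta}K^\theta,\ x^{1+(s-1/2)/\gamma}\big\}\Big\}.
\]
Solving $x^{2s}\Phi(x)=N$ separately for the three expressions gives, for $x^{-2s}$, the orders $\rho_N(\alpha)$, $(K^\theta/N)^\nu$ and $\rho_N(r/2)$. The upper bound in (ii) follows from \eqref{balance}.

\medskip
\emph{Lower bound.} The constructions below, without their switching cells, provide fixed graphs of dimension $r$. By \eqref{staticlower}, it remains to find, for $u>1/2$, an evolving graph with $\cN(Cz)\gtrsim xJ(m)$. We may assume that $m$ and $J(m)$ exceed a large constant, since otherwise $xJ(m)\lesssim S(x)$. Put
\[
m'=\lfloor m/12\rfloor,\qquad y=\lceil x/m\rceil,\qquad J'=\lfloor J(m)\rfloor .
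\]
Then $m'y\asymp x$, $m'y\le x/6$ and $m'J'\le K$. We will construct graphs $G_1,\dots,G_{m'}$ of dimension $r$ and orthonormal vectors $e_{lp}$, for $l\le m'$ and $p\le y$, with the following property.
\begin{itemize}
\item[($*$)] Each $e_{lp}$ is an eigenvector of $V$ in all the graphs. Its eigenvalue is $O(x^{2/r})$ in all of them, and $O(y^{2/r})$ in $G_l$.
\end{itemize}
Given these, use $m'J'$ slots, with snapshot $G_l$ in the slots labelled $l$. Let $g=\sum g_{lp}e_{lp}$, where $g_{lp}$ is any function as in Lemma~\ref{pulses} with label $l$ and $b=1$. Put $f=D^{-\gamma}g$. By ($*$), Lemma~\ref{pulses} and \eqref{Jm},
\[
\|V^{\beta/2}f\|^2\lesssim z\|f\|^2,\qquad
\|V^{\alpha/2}g\|^2\lesssim y^{2u}\|g\|^2\lesssim y^{2u}mJ(m)^{2\gamma}\|f\|^2\lesssim z\|f\|^2 .
\]
These $f$ form a space of dimension $m'y(J'-1)\gtrsim xJ(m)$. The min-max principle gives the required count.

To build the graphs, start from an unweighted expander of bounded degree. Such graphs exist for every large number of nodes \citep{Al21}. Identify each of its nodes with the root of a connected graph, called a \emph{cell}. Cells not specified below consist of the root alone, and the size of the expander is chosen to make $n$ nodes in total. The \emph{grounded} Laplacian of a cell is its Laplacian with $1$ added to the diagonal entry of the root. Let $\tilde L$ be the direct sum of these matrices, with eigenvalues $\tilde\lambda_i$.

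The Laplacian $L$ of the whole graph satisfies $L\preceq C\tilde L$. It also satisfies $L\succeq c\tilde L$ on the hyperplane of vectors whose root values sum to zero. By interlacing, its eigenvalues obey $c\tilde\lambda_{i-1}\le\lambda_i\le C\tilde\lambda_i$ for $i\ge2$. So \eqref{dim} holds if $\tilde\lambda_i\asymp(i/n)^{2/r}$. We use \emph{permanent} cells to produce this spectrum, and $m'y$ \emph{switching} cells indexed by $(l,p)$. The cell $(l,p)$ is \emph{active} in $G_l$ and inactive in the other graphs. It suffices to check that the switching cells have bounded eigenvalues, and that at most $Cn\lambda^{r/2}$ of these lie below $\lambda$, for each $0<\lambda\le1$.

\emph{Weighted graphs.} Each cell is a root joined to two leaves by edges of weight $w\le1$. The difference of the leaf indicators is an eigenvector of the whole Laplacian, with eigenvalue $w$. The other two grounded eigenvalues have product $w$ and sum $1+3w$, and lie in $[w/4,w]$ and $[1,4]$. Take permanent cells with $w=(i/n)^{2/r}$ for $i\le n/6$. A switching cell has $w=(y/n)^{2/r}$ when active and $w=(x/n)^{2/r}$ otherwise. In each graph, $y$ cells are active and at most $x$ are inactive. This gives both the eigenvalue count and ($*$).

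\emph{Unweighted graphs, for $r\ge2$ and $N=n$.} A path with $j$ nodes, grounded at one end, has $k$th eigenvalue $\asymp(k/j)^2$. As permanent cells take paths with $\lceil(n/i)^{1/r}\rceil$ nodes, for $i\le c_0n$. For small $c_0$ they use at most $n/4$ nodes. Their smallest eigenvalues are $\asymp(i/n)^{2/r}$, and the number of their eigenvalues below $\lambda$ is
\[
\lesssim\sum_{i\le Cn\lambda^{r/2}}(n/i)^{1/r}\sqrt\lambda\lesssim n\lambda^{r/2}.
\]
So they produce the required spectrum.

Put $a=\lceil m^{1/r}\rceil$ and $q=\lceil(n/x)^{1/r}\rceil$. Since $m\le x\le n^{1/(2s+1)}$ and $s>1/2$, we have $a\log(ea)\le q$ for large $n$, and $xaq\lesssim xn^{1/r}=o(n)$. A switching cell has node set $\ZZ/aq\ZZ$ and root $0$. It has the edges $j\sim j+1$ at all times, and also the chords $j\sim j+a$ when it is inactive. The vector $\sin(2\pi j/aq)$ is an eigenvector of the cell in both states and vanishes at the root. It is therefore an eigenvector of the whole graph. Its eigenvalue is $\asymp(aq)^{-2}\asymp(y/n)^{2/r}$ in the active state, and $\asymp q^{-2}\asymp(x/n)^{2/r}$ in the inactive state. This gives ($*$).

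An active cell contains a spanning path that starts at the root. Hence it has $\lesssim(aq\sqrt\lambda)^r\asymp(n/y)\lambda^{r/2}$ grounded eigenvalues below $\lambda$.

For an inactive cell, index the Fourier modes by $k=k_1+qk_2$, with $-q/2<k_1\le q/2$ and $-a/2<k_2\le a/2$. Its Laplacian eigenvalues are
\[
\lambda^{(k)}=4\sin^2(\pi k/aq)+4\sin^2(\pi k_1/q)\gtrsim(k_1/q)^2+(k_2/a)^2 .
\]
Thus $\sum_{k\ne0}1/\lambda^{(k)}\lesssim q^2+qa\log(ea)\lesssim q^2$. Let $\phi$ be a vector on the cell with mean $\bar\phi$ and Laplacian energy $\mathcal D$. The Cauchy--Schwarz inequality in the Fourier basis gives $aq\,|\phi(0)-\bar\phi|^2\lesssim q^2\mathcal D$, and also $|\phi-\bar\phi|^2\lesssim q^2\mathcal D$. Hence $|\phi|^2\lesssim q^2\{\phi(0)^2+\mathcal D\}$, so there is no grounded eigenvalue below $cq^{-2}$. For $\lambda\ge cq^{-2}$, the number of grounded eigenvalues below $\lambda$ is
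\[
\lesssim(1+q\sqrt\lambda)(1+a\sqrt\lambda)\lesssim(q\sqrt\lambda)^r\asymp(n/x)\lambda^{r/2},
\]
because $a\le q$ and $r\ge2$. Summing over the $y$ active cells and the at most $x$ inactive cells completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reweighting}]
Put $u^*=1/2+1/r$ and
\[
\Phi(x)=\max\big\{S(x),\ x^{(s+\gamma-u^*)/(\gamma+\kappa)}\big\}.
\]
The second exponent equals $1+(s-u^*-\kappa)/(\gamma+\kappa)$. If $u\le u^*+\kappa$, the second entry is therefore at most $xJ_0\le S(x)$. In all cases, the solution of $x^{2s}\Phi(x)=N$ satisfies $x^{-2s}\asymp\rho^*$.

\medskip
\emph{Upper bound.} Write $V_\circ$ for the matrix $V$ of $G_0$. We have $(1-\eta)V_\circ\preceq V_t\preceq(1+\eta)V_\circ$, so \eqref{dim} holds with modified constants. Let $\ell=\log(ex)$, $d=A\ell^2\Phi(x)$ and $J=d/x$, where $A$ is a large constant. We show that $\cN(z)\lesssim\ell^3d$, which suffices by Lemma~\ref{ellipsoid}.

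Use a partition of unity by hat functions of $\log_2v^{r/2}$ to write, for $v\ge1$,
\[
v^{-\alpha/2}=\sum_i\varphi_i(v)+\varphi_\infty(v),
\]
where $i$ runs over the powers of two in $[1,x]$. Here $|\varphi_\infty|\lesssim x^{-u}$. The function $\varphi_i$ is supported on $v\asymp i^{2/r}$, is $O(i^{-u})$, and has Lipschitz constant $O(i^{-u-2/r})$. In particular, $\varphi_i(V_t)$ has rank $O(i)$.

Fix $t,t'$, and put $B=\varphi_i(V_t)-\varphi_i(V_{t'})$ and $W=V_t^{-1/2}(V_t-V_{t'})V_{t'}^{-1/2}$. Then $\|W\|\lesssim|t-t'|^\kappa$. Use the eigenbasis of $V_t$ for rows and that of $V_{t'}$ for columns. The entry of $B$ belonging to eigenvalues $v\ne v'$ is the corresponding entry of $W$ multiplied by
\[
\frac{\varphi_i(v)-\varphi_i(v')}{v-v'}\sqrt{vv'},
\]
and it is zero if $v=v'$. The divided difference is $O(i^{-u}/\max\{v,v'\})$, and it vanishes unless $\min\{v,v'\}\lesssim i^{2/r}$. So the nonzero entries lie in the union of $O(i)$ rows and $O(i)$ columns. They are at most $Ci^{-u}$ times those of $W$ in modulus, and the entries of $V_t^{1/2}B$ are at most $Ci^{1/r-u}$ times those of $W$. It follows that
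\[
\|B\|_{\HS}^2\lesssim i^{1-2u}\|W\|^2,\qquad\|V_\circ^{1/2}B\|_{\HS}^2\lesssim i^{1-2u+2/r}\|W\|^2 .
\]
Let $E_y$ project on the eigenvectors of $V_\circ$ with index greater than $y$. The last display gives
\begin{equation}\label{holder}
\|E_yB\|_{\HS}^2\lesssim i^{1-2u}\min\big\{1,(i/\max\{y,1\})^{2/r}\big\}\,|t-t'|^{2\kappa}.
\end{equation}

For each $i$, divide $[0,1)$ into $\lceil d/i\rceil$ equal cells. Let $\bar\varphi_i(t)$ be $\varphi_i(V)$ evaluated at the left endpoint of the cell containing $t$. Define $F_0\subset F$ by two sets of constraints. First, each $\bar\varphi_ih$ has vanishing moments on its cells. By the rank bound, this imposes $O(d)$ constraints for each $i$. Second, $\hat f(k)=E_{d/|k|}\hat f(k)$ for all $|k|>J$. This imposes $O(\ell d)$ constraints.

Let $\Xi$ act as $E_{d/|k|}$ at the frequencies $|k|>J$ and as zero at the others. For $f\in F_0$,
\[
P_Jf=Th+\sum_i\Xi D^{-\gamma}\bar\varphi_ih+\Xi D^{-\gamma}\varphi_\infty(V)h,
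\]
where $T=\sum_iT_i$ and $T_i=\Xi D^{-\gamma}\{\varphi_i(V)-\bar\varphi_i\}$. The last term has norm $\lesssim J^{-\gamma}x^{s-u}\|f\|\le A^{-\gamma}\|f\|$. By Lemma~\ref{moments}, each middle term has norm $\lesssim(i/d)^\gamma i^{-u}x^s\|f\|\le(\Phi/d)^\gamma\|f\|$. There are $O(\ell)$ middle terms and $\gamma>1/2$, so their sum is $O(A^{-\gamma})\|f\|$. Thus Lemma~\ref{count} applies when $A$ is large.

Apply \eqref{hs} and \eqref{holder} with $y=d/|k|$. For $J<|k|\le d$, write $|k|^{-2\gamma}=|k|^{-1}(y/d)^{2\gamma-1}$. For the other frequencies, use $\sum_{|k|>d}|k|^{-2\gamma}\lesssim d^{1-2\gamma}$. We obtain
\[
z\|T_i\|_{\HS}^2\lesssim\ell\,d^{1-2\gamma-2\kappa}\max_{1\le y\le x}\Big[x^{2s}y^{2\gamma-1}i^{1-2u+2\kappa}\min\{1,(i/y)^{2/r}\}\Big].
\]
The bracket increases in $y$ for $y\le i$. On $1\le i\le y\le x$ it is a monomial, so it is largest when $(i,y)$ is $(1,1)$, $(1,x)$ or $(x,x)$. Its values at these points are $x^{2s}$, $x^{2(s+\gamma-u^*)}$ and $(xJ_0)^{2\gamma}x^{2\kappa}$. Each is at most $\Phi^{2\gamma+2\kappa}$. Hence $z\|T_i\|_{\HS}^2\lesssim\ell d$ and $z\|T\|_{\HS}^2\lesssim\ell^3d$, as required.

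\medskip
\emph{Lower bound.} Put $J=\lfloor x^{(s-u^*-\kappa)/(\gamma+\kappa)}\rfloor$. By \eqref{staticlower}, it suffices to show that $\cN(Cz)\gtrsim xJ$ for some $G\in\mathcal W$, when $x$ is large and $J\ge2$.

Embed the lattice in $\TT^r$ with mesh $1/q$, and write $p=(p_1,\dots,p_r)$ for its points. Use the norm $|\cdot|_n=n^{-1/2}|\cdot|$. Let $\partial_j^\pm$ be the forward and backward difference quotients, and let $\Delta_\perp=\sum_{j\ge2}\partial_j^-\partial_j^+$. If the edge leaving $p$ in the first direction has weight $a(p)$ and all other edges have weight one, then $n^{2/r}L$ equals
\[
\mathcal L_a=-\partial_1^-(a\,\partial_1^+)-\Delta_\perp .
\]
Fix a smooth periodic function $U$ of $p_1$ with $U=p_1$ on $[1/4,3/4]$. For a function $\psi$ supported in the slab $1/3\le p_1\le2/3$, with small second difference quotients, choose
\begin{equation}\label{weights}
a=\frac{1-\Delta_\perp\psi}{1+\partial_1^+\partial_1^-\psi}.
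\end{equation}
Since $\partial_1^+U=1$ near the slab, we have $a\,\partial_1^+(U+\partial_1^-\psi)=\partial_1^+U-\Delta_\perp\psi$ everywhere. Therefore $\mathcal L_a(U+\partial_1^-\psi)=\mathcal L_1U$, where $\mathcal L_1$ is the operator with $a\equiv1$. For each fixed $k\ge1$ and large $q$, the function $\mathcal L_1^kU$ is bounded and vanishes near the slab. By induction, $\mathcal L_a^k(U+\partial_1^-\psi)=\mathcal L_1^kU$. Consequently,
\begin{equation}\label{corrector}
|(I+\mathcal L_a)^{\alpha/2}(U+\partial_1^-\psi)|_n\lesssim1+|\partial_1^-\psi|_n .
\end{equation}

Let $\delta=\lceil C_1'qx^{-1/r}\rceil/q\asymp x^{-1/r}$, where $C_1'$ is a large constant. Place $m+1\asymp x$ disjoint lattice cubes of side $\delta$ in the slab, with $m+1$ a power of two, and let $p_c$ denote their lower corners. Let $(\xi_{lc})_c$, $l=1,\dots,m$, be the nonconstant rows of a Walsh--Hadamard matrix. Fix a nonzero smooth function $\phi$ supported in $[1/3,2/3]^r$, and define
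\[
\psi_l(p)=\delta^2\sum_c\xi_{lc}\,\phi\{(p-p_c)/\delta\},\qquad w_l=\partial_1^-\psi_l .
\]
The $w_l$ are mutually orthogonal, with $|w_l|_n\asymp\delta$. They are orthogonal to $U$, by summation by parts and $\sum_c\xi_{lc}=0$.

Use $mJ$ slots. In a slot with label $l$, define the weights by \eqref{weights} with $\psi=\epsilon\sin(\pi\varsigma)\psi_l$, where $\epsilon=\epsilon_0\tau^\kappa$. The second difference quotients of $\psi_l$ are bounded. So $|a_t-1|\lesssim\epsilon$ and $|a_t-a_{t'}|\lesssim\epsilon\min\{1,|t-t'|/\tau\}\le\epsilon_0|t-t'|^\kappa$. For a small constant $\epsilon_0$, the evolving graph lies in $\mathcal W$.

The spatial difference quotients of $a_t$ of order $j$ are $O(\delta^{-j})$. By the discrete product rule, $\mathcal L_{a_t}^k$ maps $\partial_1^-[\phi\{(\cdot-p_c)/\delta\}]$ to a function of size $O(\delta^{-1-2k})$. For fixed $k$ and large $C_1'$, this function is supported in the same cube. Likewise $\mathcal L_{a_t}^kU=O(\delta^{-2k})$. Hence $|V_t^kv|_n\lesssim\delta^{-2k}|v|_n$ for every $v$ in the span of $U,w_1,\dots,w_m$. Taking $k\ge\beta/2$ and applying H\"older's inequality to the spectral measure gives
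\begin{equation}\label{level}
|V_t^{\beta/2}v|_n^2\lesssim\delta^{-2\beta}|v|_n^2\asymp z|v|_n^2
\end{equation}
on this span, at all times.

On the $j$th slot with label $l$, let $g=c_{lj}\{U+\epsilon\sin(\pi\varsigma)w_l\}$, where $\sum_jc_{lj}=0$ for each $l$. Then $g$ has mean zero, and we put $f=D^{-\gamma}g$. By \eqref{corrector}, $\|V^{\alpha/2}g\|_n^2\lesssim\tau\sum c_{lj}^2$. Orthogonality and Lemma~\ref{pulses} give $\|f\|_n^2\gtrsim\epsilon^2\delta^2m^{-1}J^{-2\gamma}\tau\sum c_{lj}^2$. Together with \eqref{level}, these yield
\[
\cE(f)\lesssim\big\{z+x^{1+2/r+2\kappa}J^{2\gamma+2\kappa}\big\}\|f\|_n^2\lesssim z\|f\|_n^2 .
\]
These $f$ form a space of dimension $m(J-1)\gtrsim xJ$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{constant}]
Put $\Psi(\omega)=\sum_k(\omega-\sqrt{\mu_k})_+^2$, and write $\Psi_0$ for this function on $G_0$. The linear estimator with weights $(1-\sqrt{\mu_k}/\omega)_+$ gives
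\begin{equation}\label{pinsker}
R(G)\le\omega^{-2}\{Q^2+\Psi(\omega)/N\}\qquad\text{for all }\omega>0 .
\end{equation}

We first check that this bound is sharp on $G_0$, following \citet{Pi80} and \citet[Chapter~3]{Ts09}. For the eigenvalues of $G_0$, let $\omega_0$ solve $\sum_k\sqrt{\mu_k}(\omega_0-\sqrt{\mu_k})_+=NQ^2$. Put
\[
R_0=\omega_0^{-2}\{Q^2+\Psi_0(\omega_0)/N\}=N^{-1}\sum_k(1-\sqrt{\mu_k}/\omega_0)_+ .
\]
Lemma~\ref{ellipsoid} and $R(G_0)\to0$ imply $N\to\infty$. The eigenvalues include $1+(2\pi k)^2$ for $k\in\ZZ$. Hence $\omega_0^3\lesssim N$, and $R_0\ge Q^2/\omega_0^2\gtrsim N^{-2/3}$.

Fix $0<\varepsilon<1$, and give the coefficients independent centred normal priors with variances $(1-\varepsilon)N^{-1}(\omega_0/\sqrt{\mu_k}-1)_+$. The Bayes risk is at least $(1-\varepsilon)R_0$. Under this prior, $\cE(f)$ is a weighted sum of independent $\chi_1^2$ variables. Its mean is $(1-\varepsilon)Q^2$, and its weights are at most $\omega_0^2/(4N)$. By Chernoff's bound, the prior mass outside $\cH$ is at most $\exp(-c_\varepsilon N^{1/3})$. We may restrict to estimators with $\|\hat f\|_n\le Q$, and the prior mean of $\|f\|_n^4$ is at most $3Q^4$. The Cauchy--Schwarz inequality then gives
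\[
R(G_0)\ge(1-\varepsilon)R_0-CQ^2\exp(-c_\varepsilon N^{1/3}/2).
\]
Thus $R(G_0)/R_0\to1$, and $\omega_0^2\ge Q^2/R_0\to\infty$.

We now compare $\Psi$ with $\Psi_0$. We use the case of exponent two of Theorem~2.2 in \citet{LW00}. It states that, for a bounded, compactly supported, negative semidefinite matrix function $W$ on $\RR$,
\begin{equation}\label{LT}
\tr\Big(-\frac{d^2}{dt^2}+W\Big)_-^2\le\frac1{2\pi}\int_\RR\int_\RR\tr\{p^2+W(t)\}_-^2\,dp\,dt .
\end{equation}
Put $c=\pi/(2\varepsilon)$. Let $\chi$ equal $\sin ct$ on $[0,\varepsilon]$, one on $[\varepsilon,1]$, $\cos c(t-1)$ on $[1,1+\varepsilon]$, and zero elsewhere. Extend $f$ and $V$ periodically. Since $\chi(t)^2+\chi(t+1)^2=1$ on $[0,\varepsilon]$, the map $f\mapsto\chi f$ is an isometry into $L_2(\RR)$ that preserves $\int f^\top V^\beta f$. It increases $\int|f'|^2$ by at most $c^2\int|f|^2$. For $a>0$, apply \eqref{LT} to $W=-(a-V_t^\beta)_+$ on $[0,1+\varepsilon]$, extended by zero. By the min-max principle and $v_i(t)\ge v_i$,
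\begin{equation}\label{moment2}
\sum_k(a-\mu_k-c^2)_+^2\le\frac{1+\varepsilon}{2\pi}\sum_i\int_\RR(a-p^2-v_i^\beta)_+^2\,dp .
\end{equation}
For $y>0$ we have the identity
\[
(\omega-\sqrt y)_+^2=\frac{(\omega^2-y)_+^2}{4\omega^2}+\frac{3\omega}8\int_0^{\omega^2}(a-y)_+^2\,a^{-5/2}da .
\]
Indeed, both sides vanish with their first derivatives at $y=\omega^2$, and both have second derivative $\omega y^{-3/2}/2$ on $(0,\omega^2)$. The mixing measure is positive, so we may integrate \eqref{moment2} against it, as in \citet{AL78}. This gives
\[
\Psi(\omega-c)\le\sum_k\big(\omega-\sqrt{\mu_k+c^2}\big)_+^2
\le\frac{1+\varepsilon}{2\pi}\sum_i\int_\RR\Big(\omega-\sqrt{p^2+v_i^\beta}\Big)_+^2dp
\le(1+\varepsilon)\Psi_0(\omega+\pi).
\]
In the last step, $p$ is replaced by the nearest point of $2\pi\ZZ$. Now use \eqref{pinsker} at $\omega_0-c-\pi$. Uniformly over the graphs in the theorem,
\[
R(G)\le(1+\varepsilon)\Big(\frac{\omega_0}{\omega_0-c-\pi}\Big)^2R_0 .
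\]
Since $\omega_0\to\infty$, $\varepsilon$ is arbitrary, and $G_0$ belongs to the class, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{adaptation}]
We first prove an oracle inequality of the type in \citet{GVZ20}. Work with $\vartheta=\sqrt Nf$ and the norm $\|\cdot\|=\|\cdot\|_n$, so that the noise $\xi$ is standard white noise. Put $\Delta=\vartheta-\vartheta^*$. The posterior is proportional to
\[
\sum_{l,\zeta,k}2^{-28l}e^{-4k}e^{H(\vartheta)}\,d\vartheta\big|_{F_{\zeta,k}},\qquad
H(\vartheta)=\xi(\Delta)-\|\Delta\|^2/2-\|\vartheta\|+\|\vartheta^*\| .
\]
Let $\mathcal Z$ be the total mass of this measure, and let $\mathcal Z'$ be its integral of $e^{\|\Delta\|^2/8}$. By Jensen's inequality, the posterior mean of $\|\Delta\|^2/8$ is at most $\log\mathcal Z'-\log\mathcal Z$.

Fix one component, and let $b$ be the part of $\vartheta^*$ orthogonal to $F_{\zeta,k}$. We have $H\ge\xi(\Delta)-\|\Delta\|^2-1/2$. Apply Jensen's inequality with the standard normal law on $F_{\zeta,k}$ centred at $\vartheta^*-b$, whose entropy is nonnegative. This gives
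\[
\E\log\mathcal Z\ge-28l\log2-5k-\|b\|^2-1/2 .
\]
On the other hand, $H+\|\Delta\|^2/8\le\xi(\Delta)-\|\Delta\|^2/4+2$. The contribution of any component to $\mathcal Z'$ is therefore at most
\[
2^{-28l}e^{-4k}(4\pi)^{k/2}\exp\{\chi_k^2-\xi(b)-\|b\|^2/4+2\},
\]
where $\chi_k^2$ is the squared norm of the noise in $F_{\zeta,k}$ and is independent of $\xi(b)$. The fourth root of this quantity has expectation at most $e^{1/2}2^{-7l}(2/e)^k$. Since $\#Z_l\le2^{6l}$, subadditivity of the fourth root bounds $\E(\mathcal Z')^{1/4}$ by a universal constant. Hence $\E\log\mathcal Z'$ is bounded above. For every component, we conclude that
\begin{equation}\label{oracle}
\E_{f^*}\int\|f-f^*\|_n^2\,\Pi(df\mid Y)\le C_0'\big\{\operatorname{dist}(f^*,F_{\zeta,k})^2+(k+l)/N\big\},
\end{equation}
where $C_0'$ is universal.

It remains to pass from the true indices $\zeta=(\alpha,\beta,\gamma)$ to the grid. Let $l$ be the smallest integer such that $l\ge\max\{\beta,\gamma\}+1$ and $\delta=2^{-l}\le(N\Lambda^{\beta+1})^{-1}$. Then $l\le C\log(N\Lambda)$. Round the indices up to $\zeta'=(\alpha',\beta',\gamma')\in Z_l$, and denote the corresponding form and ball by $\cE'$ and $\cH'$.

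For $f\in\cH$, put $\tilde f=\int_0^1f+D^{-\gamma'}D^\gamma f$. We have $|\log(2\pi\mathrm{i}k)|\le|2\pi k|^{1/2}$ for $k\ne0$, and $\gamma,\gamma'>1/2$. Hence $\|f-\tilde f\|_n\le\delta\|D^\gamma f\|_n\le\delta Q$. Also $D^{\gamma'}\tilde f=D^\gamma f$, $\Lambda^\delta\le2$ and $\Lambda^{\beta+1}\delta^2\le1$. These facts give $\cE'(\tilde f)\le9\cE(f)$. The same argument applies with $\zeta$ and $\zeta'$ interchanged. So each of the balls $\cH$ and $\cH'$ lies within distance $\delta Q$ of three times the other.

The Kolmogorov $k$-width of $\cH$ is $d_k=Q/\sqrt{\mu_{k+1}}$. The width $d_k'$ of $\cH'$ is attained by $F_{\zeta',k}$, and the preceding paragraph gives $d_k'\le3d_k+\delta Q$. For every $f^*\in\cH$, therefore,
\[
\operatorname{dist}(f^*,F_{\zeta',k})\le\delta Q+3d_k'\le9d_k+4\delta Q .
\]
Take $k\le NQ^2\le N^2$ from Lemma~\ref{ellipsoid}, and note that $\delta^2Q^2\le1/N$. Inequality \eqref{oracle} now gives the theorem.
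\end{proof}

\end{document}
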